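\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage{times}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\mathrm{sign}}

\begin{document}

\title{\bf Scalable Inference of Asynchronously-changing Markov Random Fields with Optimal Entrywise Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider time-varying Markov random fields (MRFs) in which every parameter has its own change points. For Gaussian MRFs, the $\ell_0$ estimator of Fattahi and G\'omez needs either $\Omega(\log d)$ samples at every time or a smooth trajectory, and change point methods need the model to stand still between changes. We remove these requirements. Suppose that one sample is observed at each of $T$ times and that the $d\times d$ precision matrices are well conditioned with $s$-sparse rows. If all nonzero values and jumps are at least $\Delta$, we recover every edge and locate every change as soon as each entry, individually, keeps each of its values for order $(\Delta^{-2}+s\Delta^{-1})\log(dT)$ steps. The graph may change at every step, and the runtime is $\widetilde{\mathcal O}(d^2T/\sqrt\Delta)$. This follows from an entry-by-entry guarantee whose conditions we show to be necessary, up to constants, in high dimensions. The main tool is a backward mapping whose bias on every time interval is bounded by the regret of a sparse online learner. We also solve the original $\ell_0$ problem with $p$ parameters in the optimal time $\mathcal O(pT)$, down from $\mathcal O(pT^2)$, and compute its solution path in time $\mathcal O(pT^{5/3})$, down from $\mathcal O(pT^3)$.
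\end{abstract}

\section{Introduction}
Large networks seldom change all at once. In a market or a regulatory network, a single interaction may persist for a long time, and yet there are so many interactions that some of them appear or vanish at almost every moment. A \textit{time-varying Markov random field (MRF)} models such a system by a sequence of canonical parameters $\theta_0^*,\dots,\theta_T^*\in\R^p$ whose supports encode the conditional dependencies.

Fattahi and G\'omez~\cite{FG21} proposed to estimate these parameters by solving
\begin{equation}\label{old}
\min\ (1-\gamma)\sum_{t=0}^T\|\theta_t\|_0+\gamma\sum_{t=1}^T\|\theta_t-\theta_{t-1}\|_0\quad\text{s.t.}\quad\|\theta_t-y_t\|_\infty\le\lambda_t,\quad t=0,\dots,T,
\end{equation}
where $y_t$ is a preliminary estimate of $\theta^*_t$, called an \textit{approximate backward mapping}. They solve~\eqref{old} in $\mathcal O(pT^2)$ time. Their main theorem says that, if the truth is strictly feasible, the error at time $t$ is at most $2\lambda_t$, and that the supports of the parameters and of their differences are recovered when the nonzero values are at least $2\lambda_t$ and the jumps are at least $2\lambda_{t-1}+2\lambda_t$.

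This guarantee gives no credit for persistence: an edge that lasts a million steps must still be visible in each $y_t$. Our aim is an estimator whose accuracy on a parameter is governed by the time for which \emph{that parameter} stays constant.

\medskip
\noindent{\bf Notations.} An interval $[a,b]$ of times is a set of consecutive integers in $\{0,\dots,T\}$, where $T\ge1$. We write $I\preceq I'$ if $\max I\le\min I'$. Coordinates are denoted by $\theta_{t;k}$ and $\Theta_{t;ij}$, and $e_i$ is the $i$th unit vector. The \textit{segments} of a scalar sequence are the maximal intervals on which it is constant, and its \textit{jumps} are the differences between the values of consecutive segments. The symbols $C$ and $\lesssim$ refer to constants that depend only on the number $\kappa$ in Assumption~\ref{a1}. Runtimes count arithmetic operations, comparisons and evaluations of elementary functions.

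The proofs are collected in Appendix~\ref{app}.

\subsection{Warm-up: A Gaussian MRF That Never Stands Still}
In a Gaussian MRF (GMRF), the parameters are the entries of the precision matrix $\Theta^*_t\in\R^{d\times d}$, and the edges are its nonzero off-diagonal entries.

\medskip
\noindent{\bf Example 1. }{\it Let $2\le D<d$ and $T\ge 3D$. All diagonal entries of $\Theta_t^*$ equal one. The entries $(i,i+1)$ and $(i+1,i)$ switch between $0$ and $1/4$ at the times $t\in[D,T+1-D]$ with $t\equiv i \pmod D$. All other entries vanish. One sample is observed per time, and neither the edges nor their schedules are known.

Each edge keeps each of its values for at least $D$ steps. However, the matrix changes at every time in $[D,T+1-D]$, and even a single row changes at two consecutive times. Theorem~3 of~\cite{FG21} does not apply, since it needs $\Omega(\log d)$ samples per time. Theorem~4 of~\cite{FG21} and other kernel methods need a smooth trajectory. Guarantees based on the spacing between the change points of the matrix, or of a row, give nothing because this spacing is one.}

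\medskip
There is also a structural obstacle. A change in one entry of $\Theta_t^*$ can move many entries of its inverse. Consequently, an entry that is constant on an interval is in general not recovered by inverting the average covariance over that interval, even without noise. We will instead average on the scale of the canonical parameters.

\section{Proposed Approach}\label{sec:approach}
Fix a set $\cL$ of lengths with $1\in\cL$, and call an interval a \textit{window} if its length is in $\cL$. Suppose that each window $I$ comes with an approximate backward mapping $y_I\in\R^p$ and a radius $\lambda_I>0$. For each coordinate $k$, we choose a partition of $[0,T]$ into consecutive intervals $B_1,\dots,B_{\widehat K}$, called \textit{blocks}, and a value $x_r$ for each block, by solving
\begin{subequations}\label{new}
\begin{align}
\min\ \ &\gamma(\widehat K-1)+(1-\gamma)\sum_{r=1}^{\widehat K}|B_r|^q\,\one\{x_r\ne0\}\\
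\text{s.t.}\ \ &|x_r-y_{I;k}|\le\lambda_I\qquad\text{for every $r$ and every window }I\subseteq B_r.
\end{align}
\end{subequations}
Here $0<\gamma<1$, $q\in\{0,1\}$, and the estimate is $\widehat\theta_{t;k}=x_r$ for $t\in B_r$. Problem~\eqref{old} is the case $\cL=\{1\}$ and $q=1$, since adjacent blocks with equal values can then be merged. Imposing a constraint on the windows where the candidate is constant is the idea behind SMUCE~\cite{FMS14}.

The first theorem is deterministic and applies to any class of MRFs.

\begin{theorem}[Estimation error and sparsistency]\label{thm_det}
Let $q=0$ and $1/2<\gamma<1$. Fix $k$, and let $\{\theta^*_{t;k}\}_{t=0}^T$ have segments $J_1,\dots,J_K$ with values $v_1,\dots,v_K$. Assume that
\begin{itemize}
\item[(A1)] $|v_r-y_{I;k}|<\lambda_I$ for every $r$ and every window $I\subseteq J_r$.
\end{itemize}
Then every optimal solution of~\eqref{new} has the following properties.
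\begin{itemize}
\item[-] (Estimation error) We have $\widehat K<2K$. Moreover, $|\widehat\theta_{t;k}-\theta^*_{t;k}|<2\lambda_I$ whenever the time $t$ and the window $I$ lie in a common segment and in a common block.
\item[-] (Sparsistency) Suppose also that each $J_r$ contains windows $I_r^-\preceq I_r^0\preceq I_r^+$ such that
\begin{itemize}
\item[(A2)] $2\lambda_{I_r^0}\le|v_r|$ whenever $v_r\neq0$;
\item[(A3)] $2\lambda_I+2\lambda_{I'}\le|v_{r+1}-v_r|$ for $(I,I')\in\{(I_r^+,I_{r+1}^-),(I_r^0,I_{r+1}^0)\}$ and $r<K$.
\end{itemize}
Then $\widehat K=K$, and for every $r$,
\[
B_r\supseteq[\max I_r^-,\min I_r^+],\qquad \sign(x_r)=\sign(v_r).
\]
Furthermore, $\sign(x_{r+1}-x_r)=\sign(v_{r+1}-v_r)$ for $r<K$.
\end{itemize}
\end{theorem}

To compare with Theorem~1 of~\cite{FG21}, take $\cL=\{1\}$, let $I_r^-$ and $I_r^+$ be the endpoints of $J_r$, and let $I_r^0$ minimize $\lambda_t$ over $J_r$. The hypotheses of that theorem imply (A1)--(A3), and we obtain $B_r=J_r$ together with all of its conclusions. With longer windows, the signal only has to exceed the radius of a window that fills a fixed fraction of its segment. This radius can tend to zero even if each single time carries almost no information.

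\begin{theorem}[Computational complexity]\label{thm_time}
Given $\{y_I\}$ and $\{\lambda_I\}$, problem~\eqref{new} can be solved for all $p$ coordinates in $\mathcal O(pT|\cL|)$ time and memory. Optimal solutions for all $\gamma\in(0,1)$, listed coordinate by coordinate, can be found in $\mathcal O(pT^{5/3}|\cL|)$ time.
\end{theorem}

In particular, \eqref{old} is solvable in $\mathcal O(pT)$ time, which is the size of its output. The previous bounds were $\mathcal O(pT^2)$ for one value of $\gamma$~\cite{FG21} and $\mathcal O(pT^3)$ for the solution path~\cite{FG23}.

The real difficulty in using Theorem~\ref{thm_det} is (A1). The coordinate $y_{I;k}$ must be accurate whenever coordinate $k$ is constant on $I$, although other coordinates change inside $I$. Our main contribution, in \S\ref{sec:gmrf}, is such a mapping for GMRFs. It leads to Theorem~\ref{thm_main}, the main statistical result of the paper.

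\medskip
\noindent{\bf Example 1 (continued). }{\it If $D\ge C\log(dT)$, then Corollary~\ref{cor} applies with $s=3$ and $\Delta=1/4$. With probability at least $1-1/(dT)$, the estimator finds all edges and no others, finds the exact number of switches of each edge, and places each switch within $\mathcal O(\log(dT))$ steps of the truth. Starting from the raw samples, it runs in $\mathcal O(d^2T\log^2(dT))$ time.}

\section{Related Works}
\noindent{\bf Inference of time-varying MRFs.} The closest works are~\cite{FG21} and its sequel~\cite{FG23}, both of which build on the elementary estimators of~\cite{YLR14}. The sequel adds the solution path, other temporal penalties and discrete models. Its guarantee for sparse changes retains the conditions at individual times described above. Kernel methods such as~\cite{ZLW10} work with one sample per time under smoothness assumptions.

\medskip
\noindent{\bf Change points in graphical models.} The methods of~\cite{KX12,GR17,BS23,LWR23} estimate a partition into intervals on which the whole model is constant. For example, Theorem~3.9 of~\cite{LWR23} requires the smallest spacing, multiplied by the squared Frobenius norm of the jump, to dominate $d^2\log(dT)$. In~\cite{BS23}, the number of nonzero entries takes the place of $d^2$. Recently, Yang et al.~\cite{YDLL26} allowed each of a fixed number of Kronecker factors to have its own change points. We allow this for each of the $d(d+1)/2$ entries, and we know of no earlier recovery guarantee that covers Example~1. When many entries do change together, pooling them can locate the common change more precisely than our entrywise method~\cite{KZTM20}.

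\medskip
\noindent{\bf Debiasing.} For a static GMRF with $s$-sparse rows and $n$ samples, Ren et al.~\cite{RSZZ15} showed that the minimax rate in the maximum norm is $\sqrt{\log d/n}+s\log d/n$ in the high-dimensional regime. Our lower bound adapts their mixture argument to changing models. The correction formula~\eqref{Y} is that of Jankov\'a and van de Geer~\cite{JvdG15}. Computing a correction from past data, so that the noise is a martingale, appears in~\cite{DJM19,SSLL21}, and regret bounds are turned into confidence sets in~\cite{APS12}. Here, a single pass over the data controls the bias on all intervals of a changing model.

\medskip
\noindent{\bf Online learning.} Our learner uses fixed-share mixing and entropic projection~\cite{HW98,HW01}, together with quadratic surrogate losses in the style of~\cite{vEK16}. Its guarantee is an adaptive regret bound in the sense of~\cite{HS09}. Regret bounds against a fixed sparse vector are given in~\cite{G13,GW18}. What we need in addition is an efficient learner that pays one logarithm for each changed \emph{coordinate}, on every interval and with high probability.

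\section{Time-varying GMRFs}\label{sec:gmrf}
At time $t$ we observe $N_t\ge1$ samples from $\mathcal N(0,\Sigma_t)$, where $\Sigma_t=(\Theta_t^*)^{-1}\in\R^{d\times d}$ and $d\ge2$. All samples are independent. We list them chronologically as $X_1,\dots,X_N$, and write $\tau\sim I$ if $X_\tau$ was drawn at a time in $I$. For a failure probability $0<\varepsilon\le1/2$, set
\[
n(I)=\sum_{t\in I}N_t,\qquad L=\log(dN/\varepsilon).
\]

\begin{assumption}[Bounded norm]\label{a1}
There are $\kappa\ge1$ and $\beta\in\{1,2\}$ such that, for all $t$, $i$ and $v\in\R^d$,
\[
\lambda_{\max}(\Theta^*_t)\le\kappa,\qquad\|\Theta_t^*e_i\|_\beta\le\kappa,\qquad v^\top\Sigma_tv\le\kappa\|v\|_\beta^2.
\]
\end{assumption}
For $\beta=2$, this says that the eigenvalues lie between $1/\kappa$ and $\kappa$. For $\beta=1$, it follows from Assumption~1 of~\cite{FG21}, which bounds the absolute row sums of $\Theta_t^*$ and the entries of $\Sigma_t$.

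\begin{assumption}[Sparsity]\label{a2}
Every row of every $\Theta^*_t$ has at most $s\le d$ nonzero entries.
\end{assumption}
No form of sparsity is imposed on $\Sigma_t$. We count the changes of row $i$ inside an interval $I$ by
\[
c_i(I)=\big|\{(t,j):\ t-1\in I,\ t\in I,\ \Theta^*_{t;ij}\ne\Theta^*_{t-1;ij}\}\big|.
\]

\subsection{An Online Backward Mapping}
Let $M_\tau$ be a matrix computed from $X_1,\dots,X_{\tau-1}$, and define
\begin{equation}\label{Y}
Y_\tau=M_\tau+M_\tau^\top-(M_\tau X_\tau)(M_\tau X_\tau)^\top,\qquad y_I=\frac1{n(I)}\sum_{\tau\sim I}Y_\tau.
\end{equation}
If $X_\tau$ is drawn at time $t$, expanding the product gives
\begin{equation}\label{bias}
\E[Y_\tau\mid X_1,\dots,X_{\tau-1}]=\Theta_t^*-R_\tau,\qquad R_\tau=(M_\tau-\Theta_t^*)\Sigma_t(M_\tau-\Theta_t^*)^\top.
\end{equation}
The bias $R_\tau$ is positive semidefinite, so its diagonal controls all of its entries. Moreover, $R_{\tau;ii}$ is the excess risk of row $i$ of $M_\tau$ for the loss $m\mapsto(m^\top X_\tau)^2-2m_i$. We therefore choose each row with an online learner for this loss.

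Given an accuracy $1/N\le\delta\le1$, the learner keeps one distribution per coordinate on the grid
\[
\cG=\Big\{\pm\frac\kappa s\big((1+\sqrt\delta)^l-1\big):\ l=0,1,2,\dots\Big\}\cap\{x:|x|\le\kappa\}.
\]
Let $\mathcal U$ be the uniform distribution on $\cG$, let $\eta>0$ be a step size, and put
\[
\alpha=\frac1{dN},\qquad\psi(y)=\max\{-1,\min\{y,1\}\},\qquad\varphi(x)=\frac12\Big(\frac{\one\{x\ne0\}}s+\Big|\frac x\kappa\Big|^\beta\Big).
\]

\begin{algorithm}[ht]
\caption{$\texttt{Track}(i)$}\label{alg_track}
\begin{algorithmic}[1]
\STATE Set $w_j(x)=(1-\alpha)\one\{x=0\}+\alpha\,\mathcal U(x)$ for $j=1,\dots,d$ and $x\in\cG$;
\FOR{$\tau=1,\dots,N$}
\STATE Set $m_j=\sum_xx\,w_j(x)$ for all $j$, and output $m$ as row $i$ of $M_\tau$;
\STATE Observe $X_\tau$ and set $g=(m^\top X_\tau)X_\tau-e_i$;
\STATE Multiply each $w_j(x)$ by $\exp\psi\big(\eta g_j(m_j-x)-\frac\eta{4\kappa}(m_j-x)^2\big)$, and normalize each $w_j$;\label{l_up}
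\STATE Multiply each $w_j(x)$ by $e^{-\nu\varphi(x)}$ and normalize, where $\nu\ge0$ is the least integer for which the resulting distributions satisfy $\sum_j\E_{w_j}\varphi\le2$;\label{l_tilt}
\STATE Replace each $w_j$ by $(1-\alpha)w_j+\alpha\,\mathcal U$;\label{l_mix}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line~\ref{l_mix} lets one coordinate be relearned at a logarithmic cost, without discarding what is known about the others. Line~\ref{l_tilt} keeps the state sparse, so that the cost of starting the analysis at an arbitrary time is proportional to $s$ rather than $d$.

\begin{proposition}\label{prop_regret}
Under Assumptions~\ref{a1} and~\ref{a2}, there is a step size $\eta$, depending only on $\kappa$, such that with probability at least $1-\varepsilon/2$,
\[
\sum_{\tau\sim I}R_{\tau;ii}\lesssim\big(s+c_i(I)\big)L+\delta\,n(I)\qquad\text{for all rows $i$ and all intervals $I$.}
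\]
The matrices $M_1,\dots,M_N$ can be computed in $\mathcal O(d^2NL^2/\sqrt\delta)$ time.
\end{proposition}

We use this step size from now on.

\begin{theorem}\label{thm_map}
Under Assumptions~\ref{a1} and~\ref{a2}, with probability at least $1-\varepsilon$, all entries $(i,j)$ and all intervals $I$ satisfy
\[
\Big|y_{I;ij}-\frac1{n(I)}\sum_{t\in I}N_t\Theta^*_{t;ij}\Big|\lesssim\sqrt{\frac L{n(I)}}+\frac{\big(s+c_i(I)+c_j(I)\big)L}{n(I)}+\delta.
\]
\end{theorem}

Changes outside rows $i$ and $j$ cost nothing, and a change inside them costs as much as one more nonzero entry.

Theorem~\ref{thm_map} already improves Theorem~3 of~\cite{FG21} when $\cL=\{1\}$. There the nonzero entries and the jumps are bounded below by constants and the absolute row sums are bounded, so $s=\mathcal O(1)$. Since $c_i(I)=0$ on singletons, Theorems~\ref{thm_det} and~\ref{thm_map} with $\delta=N^{-1/2}$ give exact sparsistency and error $\mathcal O(\sqrt{L/N_t})$ once every $N_t$ exceeds a constant multiple of $L$. The weak sparsity of $\Sigma_t$ assumed in~\cite{FG21}, and the corresponding factor in the sample size, are not needed.

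\subsection{Asynchronously-changing GMRFs}
We now use long windows, under a bound on the average rate of change of a row.

\begin{assumption}[Rate of change]\label{a3}
There is $\rho\ge0$ such that $c_i(I)\le2s+\rho\,n(I)$ for all $i$ and $I$.
\end{assumption}

\begin{definition}
An entry is {\bf $(\Delta,n)$-regular} if each of its segments holds at least $n$ samples, and each of its nonzero values and jumps has magnitude at least $\Delta$.
\end{definition}

Our estimator solves~\eqref{new} for each entry $i\le j$, using the mapping~\eqref{Y} and
\begin{equation}\label{tuning}
q=0,\quad\gamma=\tfrac23,\quad\cL=\{2^l:2^l\le T+1\},\quad\lambda_I=C_0\Big(\sqrt{\frac L{n(I)}}+\frac{sL}{n(I)}+\rho L+\delta\Big).
\end{equation}

\begin{theorem}\label{thm_main}
Under Assumptions~\ref{a1}--\ref{a3}, there are constants $C_0,C_1\ge1$, depending only on $\kappa$, with the following property. Put
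\[
n_\Delta=C_1\Big(\frac L{\Delta^2}+\frac{sL}\Delta\Big).
\]
The estimator runs in $\mathcal O(d^2NL^2/\sqrt\delta)$ time. With probability at least $1-\varepsilon$, the following statements hold simultaneously for all entries and all $\Delta\ge C_1(\rho L+\delta)$.
\begin{itemize}
\item[-] (Sparsistency) An entry that is always zero is estimated as zero. The estimate of a $(\Delta,3n_\Delta)$-regular entry has the correct number of segments, and each value and each jump has the correct sign, zeros included. Each of its change points is misplaced by fewer than $n_\Delta$ samples.
\item[-] (Estimation error) For a $(\Delta,3n_\Delta)$-regular entry, the value on the segment $J_r$ is estimated with error
\[
|x_r-v_r|\lesssim\sqrt{\frac L{n(J_r)}}+\frac{sL}{n(J_r)}+\rho L+\delta.
\]
Every entry with $K$ segments, regular or not, satisfies
\[
\frac1N\sum_{t=0}^TN_t\big|\widehat\Theta_{t;ij}-\Theta^*_{t;ij}\big|\lesssim\sqrt{\frac{KL}N}+\frac{KsL}N+\rho L+\delta.
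\]
\end{itemize}
\end{theorem}

The guarantee for one entry does not require any other entry to be regular. If all entries are regular, Assumption~\ref{a3} holds automatically.

\begin{corollary}[One sample per time]\label{cor}
Let Assumptions~\ref{a1} and~\ref{a2} hold with $N_t=1$ for all $t$. Suppose that every entry is $(\Delta,D)$-regular, where $\Delta\le1$ and $D$ is an integer with
\[
D\ge4C_1^2\Big(\frac L{\Delta^2}+\frac{sL}\Delta\Big).
\]
Take $\rho=2s/D$ and $\delta=\Delta/(2C_1)$. Then, with probability at least $1-\varepsilon$, the sparsistency statement of Theorem~\ref{thm_main} holds for every entry. The runtime is $\mathcal O(d^2TL^2/\sqrt\Delta)$. If instead $\delta=\sqrt{L/D}$, then in addition every value is estimated with error $\lesssim\sqrt{L/D}+sL/D$, and the runtime is $\mathcal O(d^2TD^{1/4}L^2)$.
\end{corollary}

When $L\asymp\log d$, the last rate is the minimax rate of~\cite{RSZZ15} for a \emph{static} model with $D$ samples. Here it is attained even if no two consecutive samples in the interior of the horizon have the same distribution.

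\subsection{Lower Bounds}
Apart from the numerical accuracy $\delta$, Theorem~\ref{thm_main} places three requirements on an entry with segments of $n$ samples: $n\gtrsim L/\Delta^2$, $n\gtrsim sL/\Delta$ and $\Delta\gtrsim\rho L$. Each of them is necessary.

\begin{theorem}\label{thm_lb}
There are absolute constants $c>0$ and $d_0$ such that the following holds. Let $d\ge d_0$, $3\le s\le d^{1/4}$, $0<\Delta\le1/8$, $0\le\rho\le1$, $N_t=1$ and $T+1=2n$. Suppose that at least one of the following holds:
\[
\text{(i) } n\le\frac{c\log d}{\Delta^2};\qquad\text{(ii) } n\le\frac{c\,s\log d}\Delta;\qquad\text{(iii) }\Delta\le c\rho\log d\ \text{ and }\ n\le d^{1/4}.
\]
Then, for every estimator, there is a model satisfying Assumptions~\ref{a1}--\ref{a3} with $\kappa=\beta=2$ under which, with probability at least $1/3$, the estimator returns the wrong number of segments for some $(\Delta,n)$-regular entry.
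\end{theorem}

In this range of parameters and for $L\asymp\log d$, the sparsistency conditions of Theorem~\ref{thm_main} are therefore optimal up to constants. As in that theorem, the other entries need not be regular. We do not claim that the term $sL/\Delta$ is necessary under the stronger hypothesis of Corollary~\ref{cor}.

\section{Solution Method}\label{sec:alg}
Fix a coordinate $k$, and let $l_I=y_{I;k}-\lambda_I$ and $u_I=y_{I;k}+\lambda_I$. The values allowed on a block $[a,b]$ form the set
\[
V(a,b)=\Big\{x\in\R:\ \max_{I\subseteq[a,b]}l_I\le x\le\min_{I\subseteq[a,b]}u_I\Big\},
\]
where $I$ ranges over windows. Let $a_1(b)$ be the least $a$ with $V(a,b)\ne\emptyset$. Let $a_0(b)$ be the least $a\le b$ with $0\in V(a,b)$, or $b+1$ if there is none. Enlarging a block can only shrink $V(a,b)$, which gives the following.

\begin{fact}\label{fact}
For $a\le b$, we have $V(a,b)\neq\emptyset$ if and only if $a\ge a_1(b)$, and $0\in V(a,b)$ if and only if $a\ge a_0(b)$. Both $a_0$ and $a_1$ are nondecreasing.
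\end{fact}

Let $F(b)$ be the least cost of covering the times $0,\dots,b-1$ when every block, including the first, is charged $\gamma$. Since $(b-a+1)^q=1+q(b-a)$, we have $F(0)=0$ and
\begin{equation}\label{dp}
F(b+1)=\gamma+\min\Big\{\min_{a_0(b)\le a\le b}F(a),\ \ (1-\gamma)(1+qb)+\min_{a_1(b)\le a\le b}\big[F(a)-(1-\gamma)qa\big]\Big\}.
\end{equation}
Both inner minima are taken over ranges that move only to the right, and the quantities being minimized do not depend on $b$. This is why there is no need to build the quadratic-size graph of~\cite{FG21}.

\begin{algorithm}[ht]
\caption{Solving~\eqref{new} for one coordinate}\label{alg_dp}
\begin{algorithmic}[1]
\FOR{$b=0,\dots,T$}
\STATE Advance two pointers to $a_0(b)$ and $a_1(b)$;
\STATE Compute $F(b+1)$ from~\eqref{dp}, and store a minimizing $a$;
\ENDFOR
\STATE Recover the blocks by following the stored indices back from $T$;
\STATE Give a block $[a,b]$ the value $0$ if $0\in V(a,b)$, and any value in $V(a,b)$ otherwise.
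\end{algorithmic}
\end{algorithm}

For the solution path, we combine Algorithm~\ref{alg_dp} with the parametric method of Eisner and Severance~\cite{ES76}. Both parts of the objective are integers of size at most $T+1$, and we show that this leaves only $\mathcal O(T^{2/3})$ breakpoints per coordinate.

\section{Conclusion}
A sparsely-changing GMRF can be learned from one sample per time without smoothness and without any period in which the whole model is at rest. It is enough that each entry persists, and our entrywise conditions are optimal up to constants in high dimensions. The underlying $\ell_0$ problems are solvable exactly in time linear in the number of window constraints.

Several limitations remain. The tuning uses upper bounds on $\kappa$, $s$ and $\rho$, the constants have not been optimized, and we report no experiments. As in~\cite{FG21}, the estimates are not constrained to be positive definite. Finally, Theorems~\ref{thm_det} and~\ref{thm_time} apply to any MRF, but we have constructed a suitable backward mapping only in the Gaussian case.

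\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm_det}}
Let $Z\le K$ be the number of indices $r$ with $v_r\ne0$. By (A1), the true segments and values are feasible, with cost
\[
f^*=\gamma(K-1)+(1-\gamma)Z.
\]
Hence $\gamma(\widehat K-1)\le f^*$, and $\gamma>1/2$ gives $\widehat K<2K$. If a window $I$ lies both in $J_r$ and in a block with value $x$, then
\begin{equation}\label{tri}
|x-v_r|\le|x-y_{I;k}|+|y_{I;k}-v_r|<2\lambda_I.
\end{equation}
This proves the first statement.

For the second, call a pair $\{t-1,t\}$ a \textit{cut} if its elements lie in different blocks. Define
\[
P_r=[\max I_r^-,\min I_r^+]\supseteq I_r^0,\qquad H_r=[\min I_r^+,\max I_{r+1}^-]\supseteq I_r^+\cup I_{r+1}^-.
\]
Each of the intervals $P_1,H_1,P_2,\dots,H_{K-1},P_K$ begins where the previous one ends, so a cut lies in at most one of them.

Every $H_r$ contains a cut. Otherwise one block contains both $I_r^+$ and $I_{r+1}^-$, and~\eqref{tri} contradicts (A3). In particular, no block meets two of the intervals $P_r$.

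If $v_r\neq0$ and $P_r$ contains no cut, then the block containing $P_r$ has a nonzero value, by~\eqref{tri} and (A2). Let $Z'$ be the number of $r$ with $v_r\ne0$ for which $P_r$ contains a cut. The cost of the solution is at least
\[
\gamma(K-1+Z')+(1-\gamma)(Z-Z')=f^*+(2\gamma-1)Z'.
\]
Optimality forces $Z'=0$, and then forces exactly $K-1$ cuts and exactly $Z$ nonzero blocks. Thus each $H_r$ contains one cut, there are no other cuts, $B_r\supseteq P_r$, and $x_r=0$ whenever $v_r=0$. Finally, \eqref{tri} gives $|x_r-v_r|<2\lambda_{I_r^0}$. Together with (A2) and (A3), this yields the signs of the nonzero values and of the jumps.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop_regret}}
We use the norm $\|Z\|_{\psi_1}=\inf\{b>0:\E e^{|Z|/b}\le2\}$ and the following standard facts, in which $C$ is absolute~\cite[\S2.7]{V18}.

\begin{fact}\label{subexp}
If $U$ and $U'$ are centered Gaussian variables, then $\|UU'\|_{\psi_1}\le C(\E U^2\,\E U'^2)^{1/2}$. For every $Z$, we have $\|Z-\E Z\|_{\psi_1}\le C\|Z\|_{\psi_1}$ and $\E Z^4\le C\|Z\|_{\psi_1}^4$. If $\E Z=0$ and $|a|\,\|Z\|_{\psi_1}\le1/C$, then $\E e^{aZ}\le\exp(Ca^2\|Z\|_{\psi_1}^2)$.
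\end{fact}

Fix the row $i$. Consider a round $\tau$ whose sample is drawn at time $t$, and write $\Sigma=\Sigma_t$ and $\theta=\Theta^*_te_i$. Let $u=u^\tau\in\cG^d$ be obtained by rounding each coordinate of $\theta$ toward zero to the grid. Let $w=w^\tau$ be the state at the start of the round. Our potential function is
\[
\Phi(w,u)=\sum_{j=1}^d\log\frac1{w_j(u_j)}\ \ge0.
\]

\begin{lemma}\label{l_inv}
In every round, the following hold.
\begin{itemize}
\item[(a)] $\sum_j\varphi(u_j)\le1$ and $(\theta-u)^\top\Sigma(\theta-u)\le4\kappa^3\delta$.
\item[(b)] $\sum_j(1-w_j(0))\le6s$, $\|m\|_\beta\le6\kappa$ and $m^\top\Sigma m\le36\kappa^3$.
\item[(c)] $\log(1/w_j(x))\le2L$ for all $j$ and $x\in\cG$, and $\Phi(w,u)\le26sL$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The first claim holds because $|u_j|\le|\theta_j|$ for all $j$. In the sequence that defines the grid, the point following $x\ge0$ is $x+\sqrt\delta(x+\kappa/s)$. Hence $|\theta_j-u_j|\le\sqrt\delta(|\theta_j|+\kappa/s)$ on the support of $\theta$, and $u_j=0$ elsewhere. Therefore $\|\theta-u\|_\beta\le2\kappa\sqrt\delta$, and Assumption~\ref{a1} gives the second claim.

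(b) The initialization and lines~\ref{l_tilt}--\ref{l_mix} ensure that $\sum_j\E_{w_j}\varphi\le2+\alpha d\le3$. This gives $\sum_j(1-w_j(0))\le6s$ and, by Jensen's inequality, $\|m\|_\beta^\beta\le\sum_j\E_{w_j}|x|^\beta\le6\kappa^\beta$. The last claim follows from Assumption~\ref{a1}.

(c) Grid points are at least $\kappa\sqrt\delta/s$ apart, so $|\cG|\le2s/\sqrt\delta+1\le3dN$. Thus $w_j(x)\ge\alpha/|\cG|\ge(2dN)^{-2}\ge e^{-2L}$. For $e^{-2L}\le b\le1$, convexity gives
\[
\log(1/b)\le\frac{2L(1-b)}{1-e^{-2L}}\le4L(1-b).
\]
The coordinates with $u_j\ne0$ contribute at most $2sL$ to $\Phi$. By (b), the others contribute at most $24sL$.
\end{proof}

The next lemma is the central step. It says that the potential pays for the excess risk.

\begin{lemma}\label{l_drift}
Let $D_\tau=\Phi(w^{\tau+1},u^\tau)-\Phi(w^\tau,u^\tau)$. If $\eta\le1$ is small enough in terms of $\kappa$, then
\[
\E\Big[\exp\Big(\frac{D_\tau+\frac\eta2R_{\tau;ii}-4\kappa^3\delta}s\Big)\ \Big|\ X_1,\dots,X_{\tau-1}\Big]\le1.
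\]
\end{lemma}
\begin{proof}
We condition on the past and write $X=X_\tau$. No constant $C$ below depends on $\eta$.

\textit{Step 1: a pathwise bound.} Line~\ref{l_mix} increases $\Phi$ by at most $d\log\frac1{1-\alpha}\le2/N\le2\delta$.

Line~\ref{l_tilt} consists of $\nu$ successive reweightings by $e^{-\varphi}$. By the minimality of $\nu$, each is applied to a state $w'$ with $\sum_j\E_{w'_j}\varphi>2$. Since $0\le\varphi\le1$, we have $e^{-\varphi}\le1-\varphi/2$. Each reweighting thus changes $\Phi$ by
\[
\sum_j\varphi(u_j)+\sum_j\log\E_{w'_j}e^{-\varphi}\le1-\frac12\sum_j\E_{w_j'}\varphi<0.
\]

For line~\ref{l_up}, put $f_j(x)=\eta g_j(m_j-x)-\frac\eta{4\kappa}(m_j-x)^2$ and $h(y)=\min\{y^2,|y|\}$. Checking the ranges $y<-1$, $|y|\le1$ and $y>1$ separately shows that
\[
e^{\psi(y)}\le1+y+h(y),\qquad\psi(y)\ge y-h(y).
\]
Line~\ref{l_up} therefore changes $\Phi$ by
\[
\sum_j\Big[\log\E_{w_j}e^{\psi(f_j)}-\psi(f_j(u_j))\Big]\le\sum_j\big[\E_{w_j}f_j-f_j(u_j)\big]+Q,
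\]
where $Q=\sum_j\big[\E_{w_j}h(f_j)+h(f_j(u_j))\big]$. Let $V=\sum_j\E_{w_j}(m_j-x)^2$. Since $m_j$ is the mean of $w_j$, we obtain
\begin{equation}\label{path}
D_\tau\le-\eta\,g^\top(m-u)+\frac\eta{4\kappa}\big(\|m-u\|_2^2-V\big)+Q+2\delta.
\end{equation}

\textit{Step 2: the drift.} Let $S=(m-u)^\top\Sigma(m-u)$. Assumption~\ref{a1} and Lemma~\ref{l_inv} give $\|m-u\|_2^2\le\kappa S$ and $S\le49\kappa^3$. Since $\E g=\Sigma(m-\theta)$, polarization and Lemma~\ref{l_inv}(a) give
\[
\E g^\top(m-u)=\tfrac12\big[R_{\tau;ii}+S-(\theta-u)^\top\Sigma(\theta-u)\big]\ge\tfrac12(R_{\tau;ii}+S)-2\kappa^3\delta.
\]
Put $\xi=(\E g-g)^\top(m-u)$. Substituting in~\eqref{path}, and using $\eta\le1\le\kappa$, we get
\begin{equation}\label{drift}
D_\tau+\frac\eta2R_{\tau;ii}-4\kappa^3\delta\le\eta\xi+Q-\frac\eta{4\kappa}(S+V).
\end{equation}

\textit{Step 3: the noise.} The variable $-\xi$ is the centered version of $(m^\top X)\big((m-u)^\top X\big)$. By Fact~\ref{subexp} and Lemma~\ref{l_inv}(b), $\|\xi\|_{\psi_1}\le C\sqrt S$. Since $S$ is bounded, for small $\eta$ we have
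\begin{equation}\label{mgf1}
\E e^{2\eta\xi/s}\le\exp(C\eta^2S/s).
\end{equation}

To bound $Q$, put $\pi_{jx}=w_j(x)+\one\{x=u_j\}$, $z_{jx}=m_j-x$ and $\Gamma_j=|g_j|+1$. Then $Q=\sum_{j,x}\pi_{jx}h(f_j(x))$. Since $|z_{jx}|\le2\kappa$, we have $|f_j(x)|\le\eta|z_{jx}|\Gamma_j$. Since $\Sigma_{jj}\le\kappa$, Fact~\ref{subexp} gives $\|\Gamma_j\|_{\psi_1}\le C$. By Lemma~\ref{l_inv}(b), $\|m\|_1\le\sum_j\E_{w_j}|x|\le6\kappa s$. Also $\|u\|_1\le\kappa s$. Hence
\[
\sum_{j,x}\pi_{jx}|z_{jx}|\le19\kappa s,\qquad\sum_{j,x}\pi_{jx}z_{jx}^2=V+\|m-u\|_2^2\le\kappa(S+V).
\]
The two bounds $h(y)\le y^2$ and $h(y)\le|y|$ give, respectively,
\[
Q\le\eta^2\sum_{j,x}\pi_{jx}z_{jx}^2\Gamma_j^2,\qquad\frac{2Q}s\le W:=\frac{2\eta}s\sum_{j,x}\pi_{jx}|z_{jx}|\Gamma_j.
\]
The triangle inequality gives $\|W\|_{\psi_1}\le C\eta$, so $\E e^{2W}\le2$ for small $\eta$. By Cauchy--Schwarz, $\E[\Gamma_j^2e^W]\le C$. Using $e^b\le1+be^b$ for $b\ge0$, we conclude that
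\begin{equation}\label{mgf2}
\E e^{2Q/s}\le1+\frac{2\eta^2}s\sum_{j,x}\pi_{jx}z_{jx}^2\,\E[\Gamma_j^2e^W]\le\exp\big(C\eta^2(S+V)/s\big).
\end{equation}
By Cauchy--Schwarz, \eqref{mgf1} and~\eqref{mgf2} imply $\E e^{(\eta\xi+Q)/s}\le\exp(C\eta^2(S+V)/s)$. The quantities $S$ and $V$ are determined by the past. The lemma now follows from~\eqref{drift} once $\eta\le1/(4\kappa C)$.
\end{proof}

\noindent{\it Proof of Proposition~\ref{prop_regret}.} Let the samples of $I$ be $X_a,\dots,X_b$. By Lemma~\ref{l_drift}, the tower property and Markov's inequality, with probability at least $1-e^{-3L}$,
\[
\frac\eta2\sum_{\tau=a}^bR_{\tau;ii}\le-\sum_{\tau=a}^bD_\tau+4\kappa^3\delta\,n(I)+3sL.
\]
There are at most $dN^2$ pairs $(i,I)$, and $dN^2e^{-3L}\le\varepsilon/2$. Moreover,
\[
-\sum_{\tau=a}^bD_\tau=\Phi(w^a,u^a)-\Phi(w^{b+1},u^b)+\sum_{\tau=a+1}^b\big[\Phi(w^\tau,u^\tau)-\Phi(w^\tau,u^{\tau-1})\big]\le26sL+2L\,c_i(I).
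\]
Here we used Lemma~\ref{l_inv}(c), and the fact that a coordinate of $u^\tau$ changes only when the corresponding entry of row $i$ does. This proves the stated inequality.

For the runtime, note that $|\cG|=\mathcal O(\log(2s)/\sqrt\delta)=\mathcal O(L/\sqrt\delta)$. Apart from finding $\nu$, one round for one row costs $\mathcal O(d|\cG|)$. The sum $\sum_j\E_{w_j}\varphi$ after reweighting is nonincreasing in $\nu$, because its derivative is minus a sum of variances. After line~\ref{l_up} we have $w_j(0)\ge e^{-2-2L}$, and $\varphi\ge1/(2s)$ away from zero. The sum is therefore at most $d\exp(2+2L-\nu/(2s))$. So $\nu$ exists and is $\mathcal O(sL)$, and binary search finds it with $\mathcal O(L)$ evaluations, each of cost $\mathcal O(d|\cG|)$. Summing over $d$ rows and $N$ rounds finishes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm_map}}
Fix $(i,j)$ and $I$, and let $\zeta_\tau=Y_{\tau;ij}-\E[Y_{\tau;ij}\mid X_1,\dots,X_{\tau-1}]$. Given the past, $-\zeta_\tau$ is the centered product of two Gaussian variables with variances at most $36\kappa^3$, by Lemma~\ref{l_inv}(b). Fact~\ref{subexp} and the tower property give
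\[
\E\exp\Big(a\sum_{\tau\sim I}\zeta_\tau\Big)\le\exp\big(Ca^2n(I)\big)\qquad\text{for }|a|\le1/C.
\]
The Chernoff bound with $|a|=\min\{1/C,\sqrt{L/n(I)}\}$ shows that
\[
\Big|\sum_{\tau\sim I}\zeta_\tau\Big|\lesssim\sqrt{n(I)L}+L
\]
with probability at least $1-2e^{-4L}$. A union bound over at most $d^2N^2$ choices of $(i,j,I)$ costs at most $\varepsilon/2$.

By~\eqref{bias}, the error in the theorem is $n(I)^{-1}|\sum_{\tau\sim I}(\zeta_\tau-R_{\tau;ij})|$. Since $R_\tau$ is positive semidefinite, $|R_{\tau;ij}|\le(R_{\tau;ii}+R_{\tau;jj})/2$. Proposition~\ref{prop_regret} bounds the sum of these terms, and the theorem follows.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm_main}}
The values $y_I$ are obtained from prefix sums of the matrices $Y_\tau$. Since $|\cL|=\mathcal O(L)$, the runtime follows from Proposition~\ref{prop_regret} and Theorem~\ref{thm_time}.

We work on the event of Theorem~\ref{thm_map}. Assumption~\ref{a3} gives $s+c_i(I)+c_j(I)\le5s+2\rho\,n(I)$. Hence (A1) holds for every entry if $C_0$ is large enough. We will repeatedly use the following observation: every interval $J$ is covered by two windows contained in $J$, namely its prefix and suffix of the largest dyadic length not exceeding $|J|$. One of them holds at least $n(J)/2$ samples.

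\textit{Arbitrary entries.} If an entry is always zero, the true sequence is feasible and has cost zero, so it is the unique optimum. Now let the entry have $K$ segments. By Theorem~\ref{thm_det}, the nonempty intersections of segments with blocks split $[0,T]$ into fewer than $3K$ intervals. On such an interval $J$, Theorem~\ref{thm_det} and the observation give
\[
\sum_{t\in J}N_t\big|\widehat\Theta_{t;ij}-\Theta^*_{t;ij}\big|\lesssim\sqrt{n(J)L}+sL+(\rho L+\delta)\,n(J).
\]
Summing over $J$ and applying Cauchy--Schwarz proves the last bound of the theorem.

\textit{Regular entries.} Any window with at least $n_\Delta/2$ samples satisfies
\begin{equation}\label{quarter}
\lambda_I\le C_0\big(\sqrt{2/C_1}+3/C_1\big)\Delta\le\Delta/4,
\end{equation}
provided $C_1$ is large enough. For a segment $J_r=[a,b]$, let $t_r^-$ be the first time with $n([a,t_r^-])\ge n_\Delta$, and let $t_r^+$ be the last time with $n([t_r^+,b])\ge n_\Delta$. Fewer than $n_\Delta$ samples of $J_r$ come strictly before $t_r^-$, and fewer than $n_\Delta$ come strictly after $t_r^+$. As $n(J_r)\ge3n_\Delta$, it follows that $t_r^-\le t_r^+$ and
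\[
n([t_r^-,t_r^+])\ge n(J_r)/3\ge n_\Delta.
\]
Choose windows $I_r^-$, $I_r^0$ and $I_r^+$ that hold at least half of the samples of $[a,t_r^-]$, $[t_r^-,t_r^+]$ and $[t_r^+,b]$, respectively, and are contained in these intervals. By~\eqref{quarter}, they satisfy (A2) and (A3).

Theorem~\ref{thm_det} now gives $\widehat K=K$ and all the signs. In particular, adjacent blocks have different values, so the blocks are the segments of the estimate. It also gives $B_r\supseteq[t_r^-,t_r^+]$. The times lying on the wrong side of the $r$th estimated change point thus belong either to $J_r$ after $t_r^+$ or to $J_{r+1}$ before $t_{r+1}^-$. They hold fewer than $n_\Delta$ samples. Finally, $|x_r-v_r|<2\lambda_{I_r^0}$ and $n(I_r^0)\ge n(J_r)/6$, which gives the error bound.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}
Fix a row. A change between $t-1$ and $t$ either starts a nonzero segment at $t$ or ends one at $t-1$. Let $t$ range over $a,\dots,a+D-1$. Every segment has length at least $D$, so the nonzero segments that start at such a time $t$ all contain $a+D-1$. By Assumption~\ref{a2}, there are at most $s$ of them. Likewise, those that end at such a time $t-1$ all contain $a-1$, so there are at most $s$ of these as well. Hence
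\[
c_i(I)\le2s\lceil|I|/D\rceil\le2s+\rho\,n(I),
\]
which is Assumption~\ref{a3}.

The condition on $D$ implies $D\ge3n_\Delta$ and $\rho L\le\Delta/(2C_1)$. Since $D\le N$, it also implies $1/N\le\sqrt{L/D}\le\Delta/(2C_1)\le1$. Both choices of $\delta$ are therefore admissible and satisfy $\Delta\ge C_1(\rho L+\delta)$. All claims follow from Theorem~\ref{thm_main}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm_lb}}
Let $c=1/288$, and define
\[
(f,b,\ell)=\begin{cases}(1,\ 2\Delta^2,\ n)&\text{in case (i)},\\(s-2,\ 2\Delta,\ n)&\text{in case (ii)},\\(s-2,\ 2\Delta,\ \lceil2s/\rho\rceil)&\text{in case (iii)}.\end{cases}
\]
Since $s-2\ge s/3$, and $\ell\le3s/\rho$ in case (iii), all three cases satisfy
\begin{equation}\label{small}
b\le\tfrac14,\qquad2\ell b/f\le36c\log d=\tfrac18\log d.
\end{equation}

\textit{The models.} Take $f$ disjoint subsets of $\{3,\dots,d\}$, each of size $H=\lfloor(d-2)/f\rfloor$. Let the random vector $v$ equal $\sqrt{b/f}$ at one uniformly and independently chosen index in each subset, and zero elsewhere. With $e=(e_1+e_2)/\sqrt2$, put
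\[
\Sigma_v=I_d+ev^\top+ve^\top,\qquad\text{so that}\qquad\Sigma_v^{-1}=I_d+\frac{b\,ee^\top+vv^\top-ev^\top-ve^\top}{1-b}.
\]
The eigenvalues of $\Sigma_v$ lie between $1/2$ and $3/2$, and the rows of its inverse have at most $f+2\le s$ nonzero entries.

Under the null model $\mathbb P_0$, all covariances equal $I_d$. Every entry is then $(\Delta,n)$-regular and has one segment.

Under an alternative, the covariance is $I_d$ for the first $n$ times. The last $n$ times are split into $B$ consecutive pieces of length $\ell$, the last one possibly shorter. Each piece has covariance $\Sigma_v$ for its own independent copy of $v$. In all cases $B\le d^{1/4}$. Let $\mathbb P_1$ be the resulting mixture.

At the start of a piece, at most $2s$ entries change in each row. Thus $c_i(I)\le2s$ in cases (i) and (ii), where $B=1$, and $c_i(I)\le2s(1+|I|/\ell)\le2s+\rho|I|$ in case (iii). So every alternative satisfies Assumptions~\ref{a1}--\ref{a3}.

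Every alternative also has a $(\Delta,n)$-regular entry with two segments. In case (i), this is the entry $(1,j)$ with $v_j\ne0$, whose magnitude in the second half is $\sqrt{b/2}/(1-b)\ge\Delta$. In the other cases it is the entry $(1,2)$, which equals $b/(2(1-b))\ge\Delta$ throughout the second half.

\textit{Indistinguishability.} Let $p_v$ and $p_0$ be the densities of $\mathcal N(0,\Sigma_v)$ and $\mathcal N(0,I_d)$. The matrix $\Sigma_v^{-1}+\Sigma_{v'}^{-1}-I_d$ is positive definite, and
\[
(\Sigma_v-I_d)(\Sigma_{v'}-I_d)=\langle v,v'\rangle ee^\top+vv'^\top.
\]
Since $e$ is orthogonal to $v$ and $v'$, Gaussian integration gives
\[
\int\frac{p_vp_{v'}}{p_0}=\det\big(I_d-(\Sigma_v-I_d)(\Sigma_{v'}-I_d)\big)^{-1/2}=\frac1{1-\langle v,v'\rangle}\le e^{2\langle v,v'\rangle}.
\]
For independent $v$ and $v'$, the inner product is $b/f$ times a $\mathrm{Binomial}(f,1/H)$ variable. For large $d$ we have $H\ge d/(2f)$. Using~\eqref{small} and $f,B\le d^{1/4}$, we obtain
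\[
1+\chi^2(\mathbb P_1\|\mathbb P_0)\le\Big(1+\frac{e^{2\ell b/f}}H\Big)^{fB}\le\exp\big(2f^2Bd^{-7/8}\big)\le\exp\big(2d^{-1/8}\big).
\]
The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is therefore at most $1/3$ for $d\ge d_0$.

Let $A$ be the event that the estimator reports one segment for every entry. Then $\mathbb P_0(A^c)+\mathbb P_1(A)\ge2/3$. The estimator fails on $A^c$ under the null model, and it fails on $A$ under every alternative. Hence it fails with probability at least $1/3$ under one of these models.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm_time}}
\textit{Correctness.} When every block is charged $\gamma$, the least cost of a block $[a,b]$ is $\gamma$ if $0\in V(a,b)$, and $\gamma+(1-\gamma)(b-a+1)^q$ if $V(a,b)$ is nonempty and excludes zero. The second term in~\eqref{dp} also includes blocks that allow zero, but it only overcharges them, and they appear at their true cost in the first term. Conditioning on the last block and using Fact~\ref{fact} thus proves~\eqref{dp}. The optimal value of~\eqref{new} is $F(T+1)-\gamma$, and Algorithm~\ref{alg_dp} attains it.

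\textit{Runtime.} We use the standard fact that the minimum of a first-in-first-out queue can be maintained in constant amortized time. One keeps an auxiliary list, deletes from its back all items that are at least as large as a newly inserted item, and deletes its front item when that item leaves the queue. The front of the list is the minimum, and each item enters and leaves the list at most once. Maxima are handled symmetrically.

As $a$ and $b$ increase, the windows of a given length that lie in $[a,b]$ form such a queue. With two queues for each length in $\cL$, we can update and read $V(a,b)$ in $\mathcal O(|\cL|)$ amortized time per increment. We keep one such collection of queues for each of the two pointers. By Fact~\ref{fact}, there are $\mathcal O(T)$ increments in total, so all $a_0(b)$ and $a_1(b)$ are found in $\mathcal O(T|\cL|)$ time. Two more queues give the minima in~\eqref{dp} in $\mathcal O(T)$ total time. The final blocks are disjoint, so computing their sets $V(a,b)$ inspects each window at most once. Summing over coordinates proves the first claim.

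\textit{Solution path.} Associate with each feasible solution for one coordinate the point
\[
\Big(\widehat K-1,\ \sum_r|B_r|^q\one\{x_r\ne0\}\Big)\in\{0,\dots,T+1\}^2.
\]
The optimal value is a concave piecewise linear function of $\gamma\in(0,1)$. Its breakpoints correspond to the edges of negative slope on the lower boundary of the convex hull of these points.

We count these edges by the classical argument for convex lattice polygons. They are distinct vectors $(a,-b)$ with positive integers $a$ and $b$, and the sum of $a+b$ over all of them is at most $2(T+1)$. For any $R>0$, at most $R^2$ of them have $a+b\le R$, and at most $2(T+1)/R$ have $a+b>R$. Taking $R=(T+1)^{1/3}$ shows that there are at most $3(T+1)^{2/3}$ breakpoints.

The solutions at $\gamma=1/(T+3)$ and $\gamma=(T+2)/(T+3)$ are the two lexicographic optima, so they give the first and last linear pieces. The method of~\cite{ES76} repeatedly solves the problem at the value of $\gamma$ where two neighboring known solutions tie. It finds all pieces, with an optimal solution for each, using a number of solver calls that is linear in the number of pieces. Each call costs $\mathcal O(T|\cL|)$, which gives $\mathcal O(pT^{5/3}|\cL|)$ over all coordinates.\hfill$\square$

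\end{document}
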